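# Sparse Linear Regression at the Complete-Data Rate With Many Factor-Structured Features Missing at Random

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study Gaussian linear regression on $p$ features of several types, when the features follow a Gaussian factor model with known, fixed numbers of common and type-specific factors. The features are missing at random in Rubin's general sense, under an unknown, nonmonotone mechanism that may depend on the outcome. We assume that small sets of features are jointly observed with probability bounded away from zero, and that on each subject a type is either absent or observed well enough to reveal its factors. No subject needs to be complete, and no feature needs to be always observed. Under bounded-variance conditions, if each type has at least $n$ features and $s\log p=o(n)$, a polynomial-time estimator recovers an $s$-sparse coefficient vector at the complete-data rate $(s\log p/n)^{1/2}$. With probability tending to one, it selects no null feature and every feature whose effect exceeds a multiple of $(\log p/n)^{1/2}$. The condition on the factors cannot be dropped: without it, when $p/n^2\to\infty$, the minimax error is at least of order $(\log n)^{-2}$.

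*Key words and phrases:* Factor models, Fisher information, Minimax rate, Multi-modality data, Nonmonotone missing data, Variable selection

## 1. Introduction

Multi-platform genomics studies record many more features than subjects, and they seldom record every feature on anyone. Entire assays are skipped, individual measurements fail, and the decision to make a measurement may depend on the outcome and on earlier results. The investigator nevertheless wants to identify the few features that affect the outcome and to estimate their effects.

Wong, Zeng, and Lin (2023) addressed this problem by combining a sparse outcome model with a factor model for the features. They proved estimation and selection consistency for a local maximizer of the penalized likelihood when $p=O(n^\kappa)$ with $\kappa<1/5$. Their theorem requires a nonvanishing fraction of complete cases, a mechanism that depends only on variables that are never missing, a suitable initial estimator, and an irrepresentable-type condition. They identify the many nonzero parameters of the factor model as the obstacle to a theory with $p>n$, which is the regime of their motivating studies.

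Rate-optimal theory for $p>n$ mostly concerns features that are missing completely at random (Loh and Wainwright, 2012; Wang et al., 2019; Risebrow and Berrett, 2026). Chandrasekher, El Alaoui, and Montanari (2020) allow other mechanisms when the conditional means of the missing features are known. Zhang, Tang, and Qu (2020) and Xue and Qu (2021) treat blockwise patterns by imputation. Under general nonmonotone missingness at random, Chérief-Abdellatif and Näf (2026) and Zou et al. (2026) obtain rates for density estimation. Bhattacharyya et al. (2025) give efficient algorithms for Gaussian data under known censoring mechanisms, with sample sizes polynomial in the dimension. To our knowledge, no existing result gives the complete-data rate for sparse regression with $p\gg n$ when both a general ignorable mechanism and the covariance matrix of the features are unknown.

We prove such a result for the factor model of Wong, Zeng, and Lin with a Gaussian linear outcome. The mechanism can be any that is missing at random in the sense of Rubin (1976), subject to two requirements. Sets of boundedly many features must have a nonvanishing chance of being observed together, and the factors must be strong within the observed part of each type. If each type has at least $n$ features and $s\log p=o(n)$, then a polynomial-time estimator attains the complete-data rates for both estimation and selection.

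The likelihood is nonconcave, it has more than $p$ nuisance parameters, and conditioning on a missing-data pattern generally introduces bias. Two observations overcome these difficulties. First, the mechanism can shift the mean of a feature, given its factors and the outcome, by at most a multiple of that feature's own regression coefficient. The signal grows with the outcome, whereas this shift does not, so subjects with extreme values yield a selection rule and a starting point. Second, pairwise positivity preserves a fixed fraction of the Fisher information in this model, whatever the dimension. Stochastic gradient ascent from the starting point then removes the remaining bias.

Several ingredients have earlier sources. The use of tails to overcome selection is known as identification at infinity (Chamberlain, 1986; Heckman, 1990), and Ma et al. (2024) use extremes to estimate a Gaussian mean from incomplete data. Instrumental-variable estimation of loadings is due to Madansky (1964). Factor adjustment in sparse regression was developed by Kneip and Sarda (2011) and Fan, Ke, and Wang (2020). Daskalakis et al. (2018) use projected stochastic gradients near a rough initial estimator for truncated Gaussian data.

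Section 2 gives the model and a working likelihood, and Section 3 constructs the estimator. Section 4 states the results, Section 5 discusses their scope, and the Appendix contains the proofs.

## 2. Model and working likelihood

Let $Y$ be an outcome that is always observed, and let $S=(S_1,\ldots,S_p)^{\mathrm T}$ be the features, where $p\ge2$. The features are divided into $K$ types, with index sets $\mathcal T_k$ of sizes $p_k$. Let $U=(U^{(0)},\ldots,U^{(K)})$ be a standard normal vector with blocks of dimensions $r_0,\ldots,r_K$ and total dimension $r$. Write $U^{[k]}=(U^{(0)},U^{(k)})$, which has dimension $d_k=r_0+r_k\ge1$. The integers $K,r_0,\ldots,r_K$ are fixed and known, and we take $r_0=0$ if $K=1$. The model is

$$
S_j=\mu_j+\psi_j^{\mathrm T}U^{[k]}+\epsilon_j\quad(j\in\mathcal T_k),\qquad Y=\alpha+\beta^{\mathrm T}S+\eta, \tag{2.1}
$$

where $\epsilon_j\sim N(0,\sigma_j^2)$, $\eta\sim N(0,\sigma^2)$, and $U,\epsilon_1,\ldots,\epsilon_p,\eta$ are independent. All parameters are unknown.

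Let $M_j$ indicate that $S_j$ is observed. For a pattern $m\in\{0,1\}^p$, let $S_m$ be the corresponding subvector of $S$. The data are $n$ independent copies of $(Y,M,S_M)$. A type is *present* on a subject if at least one of its features is observed.

We will construct scores $\widehat V$ that approximate an affine reparametrization $V=(V^{(0)},\ldots,V^{(K)})$ of $U$. The block $V^{[k]}=(V^{(0)},V^{(k)})$ is an invertible affine function of $U^{[k]}$, and it is estimated whenever type $k$ is present. Whenever $V$ is used, $(\mu_j,\psi_j)$ refers to these coordinates. Put

$$
X=(Y,V),\qquad X^{[k]}=(Y,V^{[k]}),\qquad \gamma_j=\operatorname{Cov}(\epsilon_j,Y)=\sigma_j^2\beta_j .
$$

For a set $A$ of features, let the vector $\theta$ collect the mean $\mu_X$ and covariance matrix $\Omega_X$ of $X$, together with $(\mu_j,\psi_j,\sigma_j^2,\gamma_j)_{j\in A}$. Let $\Psi_A$ be the loading matrix of $S_A$ on $V$, with zeros in the blocks of other types. Then

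$$
Z_\theta=\begin{pmatrix}X-\mu_X\\ S_A-\mu_A-\Psi_AV\end{pmatrix}\sim N(0,\Gamma_\theta),\qquad
\Gamma_\theta=\begin{pmatrix}\Omega_X&e_1\gamma_A^{\mathrm T}\\ \gamma_Ae_1^{\mathrm T}&\operatorname{diag}(\sigma_A^2)\end{pmatrix},
$$

where $e_l$ denotes the $l$th coordinate vector.

Let $O$ index the coordinates that correspond to $Y$, to the factors of the present types, and to the observed features in $A$. The working log-likelihood $\ell(\theta)$ of one subject is the logarithm of the $N(0,\Gamma_{\theta,OO})$ density at $Z_{\theta,O}$. We write $\widehat\ell(\theta)$ when $V$ is replaced by $\widehat V$. This function has only $O(|A|+1)$ parameters.

## 3. Computation of the estimator

Define

$$
\tau=\left\{\frac{\log p}{\min(n,p_1,\ldots,p_K)}\right\}^{1/2}.
$$

The procedure uses four positive constants $L_0,\omega,T,L$. Divide the subjects into five folds of nearly equal size, one for each step, and let $\mathbb P_n$ denote the average over the current fold. Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm.

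**Step 1: scores within types.** For each $k$, draw $\lceil(\log p)^{1/2}\rceil$ pairs $(J,J')$ of $d_k$-tuples, with entries independent and uniform on $\mathcal T_k$. Write $\bar S_J=(1,S_J^{\mathrm T})^{\mathrm T}$, $D_0=\prod_{j\in J\cup J'}M_j$, and $D_j=D_0M_j$. Keep the pair that maximizes the smallest singular value of $\mathbb P_n(D_0\bar S_J\bar S_{J'}^{\mathrm T})$. For $j\in\mathcal T_k$, set

$$
(\widehat\mu_j,\widehat\psi_j^{\mathrm T})=\mathbb P_n(D_jS_j\bar S_{J'}^{\mathrm T})\{\mathbb P_n(D_j\bar S_J\bar S_{J'}^{\mathrm T})\}^{-1}. \tag{3.1}
$$

Replace this vector by zero if it is undefined, if its norm exceeds $L_0$, or if $j\in J\cup J'$. For a later subject with type $k$ present, define

$$
\widehat F^{(k)}=\Big(\sum_{j\in\mathcal T_k}M_j\widehat\psi_j\widehat\psi_j^{\mathrm T}\Big)^{-1}\sum_{j\in\mathcal T_k}M_j\widehat\psi_j(S_j-\widehat\mu_j).
$$

**Step 2: alignment of common factors.** If $r_0=0$, set $\widehat V^{(k)}=\widehat F^{(k)}$. Otherwise, form the sample covariance matrix of $(\widehat F^{(1)},\widehat F^{(2)})$ among subjects with both types present. Take orthonormal eigenvectors for its $r_0$ smallest eigenvalues, and let $\widehat N_1$ consist of their first $d_1$ rows.

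For $k\ge2$, regress $\widehat N_1^{\mathrm T}\widehat F^{(1)}$ on $(1,\widehat F^{(k)})$ among subjects with types $1$ and $k$ present. Write the fitted function as $\widehat t_k+\widehat N_k^{\mathrm T}\widehat F^{(k)}$, and put $\widehat t_1=0$. For a later subject, set $\widehat V^{(0)}=\widehat t_k+\widehat N_k^{\mathrm T}\widehat F^{(k)}$, using the first present type. For every present type, set $\widehat V^{(k)}=W_k^{\mathrm T}\widehat F^{(k)}$, where $W_k$ is an orthonormal complement of $\widehat N_k$.

**Step 3: selection and initial values.** For $j\in\mathcal T_k$, put $x_0=0$ and $x_l=Te_l$ for $l=1,\ldots,d_k+1$. For each $l$, compute the weighted mean of $(\widehat X^{[k]},S_j)$ with weights

$$
M_j\phi_l(\widehat X^{[k]}),\qquad \phi_l(x)=(1-\|x-x_l\|)_+ .
$$

Let $\widehat a_j$ be the gradient of the affine function through these $d_k+2$ points. Its first component $\widehat a_{j1}$ is the slope in $Y$. The selected set is

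$$
A=\{j:|\widehat a_{j1}|>L\tau\}. \tag{3.2}
$$

For a partly observed scalar variable, let $q^+$ and $q^-$ be its $i$th largest and $i$th smallest observed values. Here $i$ is the fold size times $1-\Phi(T)$, rounded up, and $\Phi$ is the standard normal distribution function. The *tail estimators* of the mean and standard deviation are $(q^++q^-)/2$ and $(q^+-q^-)/(2T)$. Apply them to the coordinates of $\widehat X$ and their pairwise sums to obtain $\widetilde\mu_X$ and $\widetilde\Omega_X$.

From $\widetilde\Omega_X$, compute the slope $\widetilde\lambda_k$ and residual variance $\widetilde v_k$ of $Y$ on $V^{[k]}$. For $j\in A\cap\mathcal T_k$, set

$$
\widetilde\gamma_j=\widetilde v_k\widehat a_{j1},\qquad \widetilde\psi_j=\widehat a_{j,-1}+\widehat a_{j1}\widetilde\lambda_k .
$$

If $|\widetilde\gamma_j|\le T^{-1/2}$, let $\widetilde\sigma_j^2$ be the mean squared residual from regressing $S_j$ on $(1,\widehat V^{[k]})$ among subjects with $M_j=1$. Otherwise, let it be the residual variance implied by the tail estimator of the covariance matrix of $(S_j,\widehat V^{[k]})$.

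**Step 4: intercepts.** Holding the values from Step 3 fixed, maximize $\mathbb P_n\widehat\ell$ over $\mu_A$. This is a generalized least-squares problem. Call the resulting full parameter vector $\theta_1$.

**Step 5: likelihood ascent.** Let $\Pi$ be the projection onto the ball of radius $\omega$ centered at $\theta_1$. Pass once through the last fold, updating

$$
\theta_{i+1}=\Pi\{\theta_i+(L/i)\nabla\widehat\ell_i(\theta_i)\}. \tag{3.3}
$$

From the final iterate, set $\widehat\beta_j=\widehat\gamma_j/\widehat\sigma_j^2$ for $j\in A$, and set $\widehat\beta_j=0$ otherwise.

If any operation other than (3.1) is undefined, return $\widehat\beta=0$. The number of arithmetic operations is bounded by a fixed polynomial in $n$ and $p$. The procedure uses neither the sparsity nor a model for the mechanism.

## 4. Asymptotic properties of the estimator

The law of the data may change with $n$. The following conditions involve a fixed constant $C_0$.

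(C1) The absolute means and the variances of $Y$ and of every $S_j$ are at most $C_0$. In addition, $\sigma^2\ge C_0^{-1}$ and $\sigma_j^2\ge C_0^{-1}$ for all $j$.

(C2) For every pattern $m$, there is a function $\pi_m$ such that $P(M=m\mid Y,S)=\pi_m(Y,S_m)$.

(C3) For every set $J$ of at most $2r+1$ features, $P(M_j=1\text{ for all }j\in J\mid Y,S)\ge C_0^{-1}$ almost surely.

(C4) Except on an event of probability at most $n^{-2}$, every type $k$ that is present on a subject satisfies

$$
\lambda_{\min}\Big(\sum_{j\in\mathcal T_k}M_j\psi_j\psi_j^{\mathrm T}\Big)\ge p_k/C_0,
$$

where the $\psi_j$ are the loadings in (2.1).

**Remark 1.** Condition (C2) is the general missing-at-random assumption, with no smoothness or other structure imposed on the $2^p$ functions $\pi_m$. Condition (C3) permits the probability of a complete case to be zero. Condition (C4) permits entire types, along with their specific factors, to be missing.

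For an example, suppose that the factors are strong in each type and $p_k\ge n$. Measure the features one at a time, each with a probability that is an arbitrary function of $Y$ and the earlier results and is bounded below by a positive constant. Then (C2)–(C4) hold for large $n$.

Define

$$
R_n^2=\sum_{j=1}^p\min(\beta_j^2,\tau^2).
$$

**Theorem 1.** *Suppose that model (2.1) and conditions (C1)–(C4) hold and that $\tau\to0$. There are tuning constants $L_0,\omega,T,L$ and a constant $C_1$, depending only on $(C_0,K,r)$, for which the following hold.*

1. *With probability tending to one,*
$$
\{j:|\beta_j|\ge C_1\tau\}\subseteq A\subseteq\{j:\beta_j\ne0\},
$$
*and $\widehat a_{j1}$ has the sign of $\beta_j$ for every $j\in A$.*
2. *If $R_n\to0$, then $\|\widehat\beta-\beta\|=O_p(R_n)$.*

*In particular, if $\min_kp_k\ge n$, $\beta$ has at most $s\ge1$ nonzero components, and $s\log p=o(n)$, then*

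$$
\|\widehat\beta-\beta\|=O_p\{(s\log p/n)^{1/2}\}.
$$

**Remark 2.** When $\min_kp_k\ge n$, these orders cannot be improved even with complete data. To see this, arrange the features in pairs with equal loadings and unit error variances, and give the members of each pair opposite coefficients. The problem becomes regression on independent Gaussian differences. Its minimax error is at least of order $(s\log p/n)^{1/2}$ for $s\le p^{1/2}$ (Raskutti, Wainwright, and Yu, 2011), and exact selection requires effects of order $(\log p/n)^{1/2}$ (Wainwright, 2009).

**Remark 3.** Part 1 requires neither sparsity nor an irrepresentable condition. Part 2 requires no minimum signal. It also covers approximate sparsity, because $R_n^2\le\tau^{2-q}\sum_j|\beta_j|^q$ for $0<q<2$.

**Remark 4.** When complete cases have conditional probability at least $\delta$, the observed information is immediately at least $\delta$ times the complete information. That argument is unavailable under (C3). Lemma 2 replaces it with a bound that needs only pairwise positivity and does not deteriorate with the number of selected features.

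With complete data, the lasso needs no lower bound on the strength of the factors. With missing data, some such condition is necessary.

**Theorem 2.** *Let $K=r=1$, $C_0\ge4$, and $p/n^2\to\infty$. There is a constant $c>0$ such that, for all large $n$,*

$$
\inf_{\widetilde\beta}\ \sup P\{\|\widetilde\beta-\beta\|\ge c(\log n)^{-2}\}\ge1/3,
$$

*where the infimum is over all estimators and the supremum is over laws satisfying (2.1) and (C1)–(C3). The bound holds even if only $\beta_1$ is nonzero and only $S_1$ can be missing.*

## 5. Discussion

Under the stated conditions, the nuisance parameters of the factor model do not limit the rate for the regression coefficients. Errors in the loadings matter only through their average effect on the scores. Given the factors, the null features can be integrated out without destroying ignorability. Theorem 2 shows what can happen otherwise: a mechanism may depend on a combination of observed features that the analyst cannot learn.

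Our outcome model is narrower than that of Wong, Zeng, and Lin, who allow general parametric outcomes and additional covariates and do not assume (C4). The selection step uses Gaussian tails and does not apply to binary outcomes. When some type has fewer than $n$ features, Theorem 1 remains valid, but we do not claim that its rate is optimal.

The constants in the proof are large, because the initial estimator uses a small fixed fraction of the subjects. The procedure therefore establishes what is attainable, and we make no claim about its finite-sample performance. Efficient confidence intervals and data-driven choices of the tuning constants remain open.

## Appendix A: Technical details

The constants $c,C$, and those implicit in $\lesssim$ and $O(\cdot)$, depend only on $(C_0,K,r)$. Subscripts, as in $C_T$, indicate further dependence. Put $\delta=C_0^{-1}$. "With high probability" means with probability tending to one.

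Only the law of $(Y,S,M)$ matters, so we take $M$ to be independent of $U$ given $(Y,S)$. Because $\sum_j\sigma_j^2\beta_j^2\le\operatorname{Var}(Y)$, condition (C1) gives $\|\beta\|+\|\gamma\|\lesssim1$.

### A.1 Information under missingness at random

In this subsection, $Z$ is a Gaussian vector whose covariance matrix $\Gamma$ has eigenvalues in $[C^{-1},C]$. The random index set $O$ satisfies $P(O=o\mid Z)=\pi_o(Z_o)$. Write $\mathcal O=(O,Z_O)$ and $I_j=1(j\in O)$. Let $\Gamma_O^-$ denote $(\Gamma_{OO})^{-1}$ padded with zeros. The first lemma records standard consequences of ignorability.

**Lemma 1.** *Let $g(Z)$ be integrable.*

*(a) On $\{O=o\}$, we have $\mathrm E\{g(Z)\mid\mathcal O\}=\mathrm E\{g(Z)\mid Z_o\}$. In particular, $\mathrm E\{\Gamma^{-1}(Z-\mathrm EZ)\mid\mathcal O\}=\Gamma_O^-(Z-\mathrm EZ)$.*

*(b) For every $j$, we have $\mathrm E\{I_jg(Z)\}=\mathrm E[I_j\mathrm E\{g(Z)\mid Z_{-j}\}]$.*

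*Proof.* In (a), the factor $\pi_o(Z_o)$ cancels from Bayes's formula. The special case follows from $\operatorname{Cov}(\Gamma^{-1}Z,Z)=I$. For (b), note that $P(I_j=1\mid Z)=1-\sum_{o\not\ni j}\pi_o(Z_o)$ does not involve $Z_j$. □

Now let $\mathrm EZ=0$. The complete-data score for a change $\nu$ in the mean and a symmetric change $\Delta$ in the covariance matrix is

$$
g_{\nu,\Delta}=\nu^{\mathrm T}\Gamma^{-1}Z+\tfrac12\{Z^{\mathrm T}\Gamma^{-1}\Delta\Gamma^{-1}Z-\operatorname{tr}(\Gamma^{-1}\Delta)\}.
$$

With $w=\Gamma_O^-Z$, Lemma 1(a) shows that the observed-data score is

$$
\bar g_{\nu,\Delta}=\mathrm E(g_{\nu,\Delta}\mid\mathcal O)=\nu^{\mathrm T}w+\tfrac12\{w^{\mathrm T}\Delta w-\operatorname{tr}(\Gamma_O^-\Delta)\}. \tag{A.1}
$$

Also, $\Delta w=\mathrm E(\Delta\Gamma^{-1}Z\mid\mathcal O)$. Jensen's inequality and the Gaussian moment bounds therefore give

$$
\|\bar g_{\nu,\Delta}\|_{L^8}+\|\Delta w\|_{L^8}\lesssim\|\nu\|+\|\Delta\|. \tag{A.2}
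$$

**Lemma 2.** *Suppose that $Z=(X,\epsilon)$ has mean zero, $X$ has dimension $r+1$, and the components of $\epsilon$ are uncorrelated. Suppose that $P(I_j=I_l=1\mid Z)\ge\delta$ for all $j,l$. If the $(\epsilon,\epsilon)$ block of $\Delta$ is diagonal, then*

$$
\mathrm E\bar g_{\nu,\Delta}^2\ge c(\|\nu\|^2+\|\Delta\|^2),
$$

*where $c$ does not depend on the dimension of $\epsilon$.*

*Proof.* Rescale so that $\operatorname{Var}(\epsilon_j)=1$ and $\|\nu\|^2+\|\Delta\|^2=1$, and omit the subscripts of $g$ and $\bar g$. Let $\kappa>0$ be a small constant, to be chosen in Case 2.

*Case 1: some column $d=\Delta e_l$ has norm at least $\kappa$.* Changing the sign of $(\nu,\Delta)$ if necessary, assume that $\Delta_{ll}\ge0$. For $t\ge1$, put $x=t^2\Gamma e_l+td$. Let $\mathrm E_x$ refer to $Z\sim N(x,\Gamma)$ with the same mechanism.

Write $w=w_0+u$, where $w_0=\Gamma_O^-(Z-x)$ and $u=\Gamma_O^-x$. Then

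$$
\bar g=\bar g_0+\nu^{\mathrm T}u+u^{\mathrm T}\Delta w_0+\tfrac12u^{\mathrm T}\Delta u,
$$

where $\bar g_0$ is (A.1) evaluated at $w_0$. Since $\|u\|\lesssim t^2$, applying (A.2) to $Z-x$ shows that the first three terms have $\mathrm E_x$-absolute mean $O(t^2)$.

On $\{I_l=1\}$, we have $u=t^2e_l+t\Gamma_O^-d$. Hence

$$
\tfrac12u^{\mathrm T}\Delta u\ge t^3d^{\mathrm T}\Gamma_O^-d-Ct^2\ge ct^3\sum_jI_jd_j^2-Ct^2 .
$$

Multiplying by $I_l$ and using pairwise positivity gives

$$
\mathrm E_x|\bar g|\ge c\delta\kappa^2t^3-Ct^2 .
$$

This is at least one for a sufficiently large constant $t=t(\kappa)$. By the Cauchy–Schwarz inequality,

$$
1\le(\mathrm E_x|\bar g|)^2\le\exp(x^{\mathrm T}\Gamma^{-1}x)\,\mathrm E\bar g^2\le\exp(Ct^4)\,\mathrm E\bar g^2 .
$$

*Case 2: all columns of $\Delta$ have norm less than $\kappa$.* Let $a$ be the diagonal of the $(\epsilon,\epsilon)$ block, and put $\Delta_0=\operatorname{diag}(0,a)$. Then $\max_j|a_j|\le\kappa$ and $\|\Delta-\Delta_0\|\lesssim\kappa$. The matrix $\Gamma^{-1}-I$ has bounded rank and bounded operator norm, so $\|\Gamma^{-1}\Delta\Gamma^{-1}-\Delta_0\|\lesssim\kappa$. Thus $\|g-f\|_{L^2}\lesssim\kappa$, where

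$$
f=u^{\mathrm T}Z+\tfrac12\sum_ja_jH_j,\qquad u=\Gamma^{-1}\nu,\qquad H_j=\epsilon_j^2-1 .
$$

Let $b_j=\|\operatorname{Cov}(X,\epsilon_j)\|$, so that $\sum_jb_j^2\lesssim1$. Index the coordinate $\epsilon_j$ of $Z$ by $j$. The Gaussian variable $m_j=\mathrm E(\epsilon_j\mid Z_{-j})$ has variance $O(b_j^2)$, and $\mathrm E(H_j\mid Z_{-j})=m_j^2-\mathrm Em_j^2$. Consequently,

$$
\|\mathrm E(H_j\mid Z_{-j})\|_{L^2}\lesssim b_j^2,\qquad \|\mathrm E(H_j\epsilon_j\mid Z_{-j})\|_{L^2}\lesssim b_j. \tag{A.3}
$$

Consider the $\mathcal O$-measurable variable $\varphi=\sum_jI_ja_jH_j$. By Lemma 1(a),

$$
\varphi=\mathrm E\Big(\sum_ja_jH_j\Bigm|\mathcal O\Big)-\sum_j(1-I_j)a_j\mathrm E\{\mathrm E(H_j\mid Z_{-j})\mid\mathcal O\},
$$

so $\|\varphi\|_{L^2}\lesssim1$. For each $j$, write $f=a_jH_j/2+u_j\epsilon_j+f_{-j}$, where $f_{-j}$ is a function of $Z_{-j}$ with bounded $L^2$ norm. Positivity gives $\mathrm E(I_jH_j^2)\ge2\delta$. Lemma 1(b) and (A.3) then yield

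$$
\mathrm E(\varphi f)\ge\delta\|a\|^2-C\sum_j|a_j|(|u_j|b_j+b_j^2)\ge\delta\|a\|^2-C\kappa .
$$

It follows that $\|\bar g\|_{L^2}\ge c\|a\|^2-C\kappa$.

Next, Lemma 1(a) gives $\operatorname{Var}(u^{\mathrm T}Z\mid\mathcal O)=\nu^{\mathrm T}(\Gamma^{-1}-\Gamma_O^-)\nu$. By the variance decomposition,

$$
\mathrm E\big[\{\mathrm E(u^{\mathrm T}Z\mid\mathcal O)\}^2\big]=\mathrm E(\nu^{\mathrm T}\Gamma_O^-\nu)\ge c\|\nu\|^2 .
$$

Combining the two bounds,

$$
\|\bar g\|_{L^2}\ge\max\{c\|a\|^2,\ c\|\nu\|-C\|a\|\}-C\kappa .
$$

For small $\kappa$, we have $\|\nu\|^2+\|a\|^2\ge1/2$. The maximum is then bounded below independently of $\kappa$, and a sufficiently small $\kappa$ completes the proof. □

### A.2 Factor scores

With high probability, no subject falls in the exceptional event of (C4). For the analysis, we may therefore replace the estimated scores by their targets on that event.

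**Lemma 3.** *Under the assumptions of Theorem 1, and for a sufficiently large constant $L_0$, the following hold with high probability over Steps 1 and 2. There is a vector $V$ such that $V$ is an affine function of $U$ and each $V^{[k]}$ is an affine function of $U^{[k]}$. These maps and their inverses have bounded coefficients. Conditionally on the two steps, a new subject satisfies $\|\widehat V-V\|_{L^4}\lesssim\tau$, where only the components of present types are included.*

*Proof.* We first show that, for every fixed $v\in\mathbb R^p$,

$$
\Big\|\sum_jM_jv_j\epsilon_j\Big\|_{L^4}\lesssim\|v\|. \tag{A.4}
$$

Apply Lemma 1 to $(Y,U,\epsilon)$, regarding $(Y,U)$ as always observed, and let $\mathcal G=(Y,U,M,\epsilon_M)$. On $\{M_j=0\}$, Gaussian conditioning gives $\mathrm E(\epsilon_j\mid\mathcal G)=\gamma_j\sigma^{-2}\mathrm E(\eta\mid\mathcal G)$. Therefore,

$$
\sum_jM_jv_j\epsilon_j=\mathrm E(v^{\mathrm T}\epsilon\mid\mathcal G)-\sigma^{-2}\mathrm E(\eta\mid\mathcal G)\sum_j(1-M_j)v_j\gamma_j .
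$$

The last sum is at most $\|v\|\|\gamma\|$ in absolute value, so Jensen's inequality proves (A.4). By duality, every square-integrable variable $H$ satisfies

$$
\sum_j\{\mathrm E(M_j\epsilon_jH)\}^2\lesssim\mathrm EH^2. \tag{A.5}
$$

*Loadings.* Fix a type $k$. With high probability, every drawn pair $(J,J')$ has distinct entries. Put $\bar U=(1,U^{[k]})$, and define the square matrix $B_J$ by $\bar S_J=B_J\bar U+(0,\epsilon_J)$. By (C3), the matrix $Q_j=\mathrm E(D_j\bar U\bar U^{\mathrm T})$ has eigenvalues in $[\delta,1]$. For $j\notin J\cup J'$,

$$
\begin{aligned}
\mathrm E(D_j\bar S_J\bar S_{J'}^{\mathrm T})&=B_JQ_jB_{J'}^{\mathrm T}+O(\rho_j),\\
\mathrm E(D_jS_j\bar S_{J'}^{\mathrm T})&=(\mu_j,\psi_j^{\mathrm T})Q_jB_{J'}^{\mathrm T}+O(\rho_j).
\end{aligned}\tag{A.6}
$$

Here $\rho_j$ is the sum of the quantities $\|\mathrm E(D_j\epsilon_a\bar U)\|$ and $|\mathrm E(D_j\epsilon_a\epsilon_b)|$ over distinct $a,b\in J\cup J'\cup\{j\}$. The first identity also holds for $D_0$, with $\rho_0$ defined using $J\cup J'$.

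In each term of $\rho_j$, fix all indices except $a$. The term then has the form $\mathrm E(M_a\epsilon_aH)$, where $H$ has bounded second moment and does not depend on $a$. Averaging (A.5) over the indices shows that

$$
\rho_0^2+p_k^{-1}\sum_{j\in\mathcal T_k\setminus(J\cup J')}\rho_j^2
$$

has expectation $O(p_k^{-1})$ over a pair with distinct entries. By Markov's inequality and a union bound, it is at most $(\log p)/p_k\le\tau^2$ for all drawn pairs, with high probability. By Bernstein's inequality, all sample moments in Step 1 are simultaneously within $C\tau$ of their expectations, with high probability.

Conditions (C3) and (C4) imply $\lambda_{\min}(\sum_{j\in\mathcal T_k}\psi_j\psi_j^{\mathrm T})\ge\delta p_k$. The Cauchy–Binet formula gives

$$
\mathrm E_J(\det B_J)^2=d_k!\,\det\Big(p_k^{-1}\sum_{j\in\mathcal T_k}\psi_j\psi_j^{\mathrm T}\Big)\ge c .
$$

Since $B_J$ is bounded, both $B_J^{-1}$ and $B_{J'}^{-1}$ are bounded with probability at least $c$. With high probability, some drawn pair has this property. By (A.6) for $D_0$, so does the retained pair.

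Let $F^{(k)}=S_J-\epsilon_J$ for the retained pair. The intercept and loadings of $S_j$ on $F^{(k)}$ are $(\mu_j,\psi_j^{\mathrm T})B_J^{-1}$. Choose $L_0$ to exceed their norms by at least one. If $\rho_j+\tau$ is small, (A.6) shows that (3.1) has error $O(\rho_j+\tau)$. Otherwise, the truncation gives the same bound. The $2d_k$ features in $J\cup J'$ have bounded errors. Thus the mean squared error over $\mathcal T_k$ is $O(\tau^2)$.

By (C4), the matrix inverted in $\widehat F^{(k)}$ therefore has eigenvalues at least $cp_k$. The Cauchy–Schwarz inequality gives

$$
\|\widehat F^{(k)}-F^{(k)}\|\lesssim\tau(1+\|F^{(k)}\|)+p_k^{-1}\Big\|\sum_{j\in\mathcal T_k}M_j\widehat\psi_j\epsilon_j\Big\| .
$$

By (A.4), the right side has $L^4$ norm $O(\tau)$.

*Alignment.* If $r_0=0$, take $V^{(k)}=F^{(k)}$. Otherwise, write $F^{(k)}=\text{constant}+G_kU^{[k]}$. Consider the sample covariance matrix of $(F^{(1)},F^{(2)})$ among subjects with both types present. By (C3), with high probability its null space is exactly

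$$
\big\{\big(G_1^{-\mathrm T}(x,0),\,-G_2^{-\mathrm T}(x,0)\big):x\in\mathbb R^{r_0}\big\},
$$

and its other eigenvalues lie in $[c,C]$.

Replacing $F$ by $\widehat F$ changes this matrix by $O(\tau)$, with high probability. By the Davis–Kahan theorem, $\widehat N_1=N_1+O(\tau)$, where $N_1$ is the upper block of an orthonormal basis of the null space. Then $V^{(0)}=N_1^{\mathrm T}F^{(1)}$ is an affine function of $U^{(0)}$ with bounded inverse.

There are exact relations $V^{(0)}=t_k+N_k^{\mathrm T}F^{(k)}$. The regressions in Step 2 have well-conditioned designs by (C3), and their variables are perturbed by $O(\tau)$ in root mean square. They therefore estimate $(t_k,N_k)$ within $O(\tau)$. Taking $V^{(k)}=W_k^{\mathrm T}F^{(k)}$ gives all the assertions. □

From now on, we condition on Steps 1 and 2 and on the event of Lemma 3. For any $A$, let $\theta^*$ be the true value of $\theta$. The eigenvalues of $\Gamma_{\theta^*}$ lie in $[c,C]$. Indeed, $(Y,V,\epsilon_A)$ is a bounded and boundedly invertible affine image of the independent blocks $\eta+\beta_{A^c}^{\mathrm T}\epsilon_{A^c}$, $U$, and $\epsilon_A$.

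### A.3 Selection and initial values

**Lemma 4.** *Under the assumptions of Theorem 1, let $T$ be sufficiently large, and then let $L$ be sufficiently large. Part 1 of Theorem 1 holds, and with high probability*

$$
\|\beta_{A^c}\|^2+|A|\tau^2\le C_{T,L}R_n^2. \tag{A.7}
$$

*If $R_n\to0$, then with high probability Step 3 estimates the components of $\theta^*$ other than $\mu_A$ with total error at most $CT^{-1/2}$.*

*Proof.* Fix $j\in\mathcal T_k$. Write $S_j=\alpha_j+a_j^{\mathrm T}X^{[k]}+\zeta_j$, where $\zeta_j=\epsilon_j-\mathrm E(\epsilon_j\mid X^{[k]})$. Let $\lambda_k$ and $v_k\in[c,C]$ be the slope and residual variance of $Y$ on $V^{[k]}$. Then

$$
a_{j1}=\gamma_j/v_k,\qquad a_{j,-1}=\psi_j-a_{j1}\lambda_k. \tag{A.8}
$$

The variable $m_j=\mathrm E(\epsilon_j\mid Y,U,\epsilon_{-j})$ has standard deviation $O(|\beta_j|)$. Its residual $m_j-\mathrm E(m_j\mid X^{[k]})$ is independent of $X^{[k]}$. Lemma 1(b) and (C3) give the key bound

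$$
|\mathrm E(M_j\zeta_j\mid X^{[k]})|=\big|\mathrm E[M_j\{m_j-\mathrm E(m_j\mid X^{[k]})\}\mid X^{[k]}]\big|\lesssim|\beta_j|\,\mathrm E(M_j\mid X^{[k]}). \tag{A.9}
$$

The constant does not depend on the value of $X^{[k]}$.

Each $\phi_l$ is bounded and Lipschitz with bounded support, and $\mathrm E\{M_j\phi_l(X^{[k]})\}\ge c_T$. Lemma 3 and sub-Gaussian concentration show that, with high probability and for all $j,l$,

$$
\begin{aligned}
\mathbb P_n\{M_j\phi_l(\widehat X^{[k]})(S_j-\alpha_j-a_j^{\mathrm T}\widehat X^{[k]})\}&=\mathrm E\{M_j\phi_l(X^{[k]})\zeta_j\}+O(C_T\tau),\\
\mathbb P_n\{M_j\phi_l(\widehat X^{[k]})\}&=\mathrm E\{M_j\phi_l(X^{[k]})\}+O(\tau).
\end{aligned}
$$

By (A.9), each interpolation point lies within vertical distance $C|\beta_j|+C_T\tau$ of the graph of $\alpha_j+a_j^{\mathrm T}x$. Its horizontal position is within distance one of $x_l$. The matrix of horizontal differences from the point with $l=0$ is thus $TI+O(1)$, whose inverse is $O(T^{-1})$. Therefore,

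$$
\|\widehat a_j-a_j\|\le C|\beta_j|/T+C_T\tau\qquad\text{for all }j. \tag{A.10}
$$

By (A.8), $a_{j1}$ has the sign of $\beta_j$ and a comparable magnitude. For large $T$, we obtain $|\widehat a_{j1}-a_{j1}|\le|a_{j1}|/2+C_T\tau$. Take $L\ge2C_T$. If $j\in A$, then $|a_{j1}|>L\tau/3$ and $\widehat a_{j1}$ has the correct sign. If $j\notin A$, then $|a_{j1}|\le3L\tau$. This proves part 1 and (A.7).

Next, consider a Gaussian variable $W$ with mean $\mu_W$ and standard deviation $\sigma_W\in[c,C]$, observed with conditional probability at least $\delta$. Then

$$
\delta\{1-\Phi(x)\}\le P(W\text{ is observed},\ W>\mu_W+\sigma_Wx)\le1-\Phi(x).
$$

Also, $1-\Phi(T-u)\ge e^{uT-u^2/2}\{1-\Phi(T)\}$ for $u>0$. These bounds, their lower-tail counterparts, and the law of large numbers give

$$
|q^\pm-(\mu_W\pm\sigma_WT)|\le C/T
$$

with high probability. An additive error that tends to zero in $L^4$ does not affect this conclusion. Thus the tail estimators have error $O(T^{-1})$, simultaneously for any fixed number of variables. In particular, this holds for $\widetilde\mu_X$, $\widetilde\Omega_X$, $\widetilde\lambda_k$, and $\widetilde v_k$.

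By (A.8) and (A.10), the squared errors of $(\widetilde\gamma_j,\widetilde\psi_j)$ sum over $A$ to at most $CT^{-2}+C_T|A|\tau^2$.

It remains to treat the variances. The indices with $|\widetilde\gamma_j|>T^{-1/2}$ belong to the deterministic set $\{j:|\beta_j|\ge cT^{-1/2}\}$, which has $O(T)$ elements. Each has error $O(T^{-1})$, so their total squared error is $O(T^{-1})$.

For the other indices in $A$, we have $|\beta_j|\lesssim T^{-1/2}$. Lemma 1(b) gives

$$
|\mathrm E\{M_j(\epsilon_j^2-\sigma_j^2)\}|\lesssim\beta_j^2,\qquad\|\mathrm E\{M_j\epsilon_j(1,V^{[k]})\}\|\lesssim|\beta_j| .
$$

The population residual variance among subjects with $M_j=1$ is therefore $\sigma_j^2+O(\beta_j^2)$. Lemma 3 and Bernstein's inequality add an error $O(\tau)$, uniformly in $j$. The total squared error for these indices is $O(T^{-1}+|A|\tau^2)$. Finally, $|A|\tau^2\to0$ by (A.7). □

### A.4 Proofs of the theorems

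For a fixed set $A$, define $R_A=\|\beta_{A^c}\|+(|A|+1)^{1/2}\tau$.

**Lemma 5.** *There is a constant $c_0>0$ with the following property. If $h=\theta^*-\theta$ satisfies $\|h\|\le c_0$ and $R_A\le c_0$, then, under the true law of a new subject,*

$$
\mathrm E\|\nabla\widehat\ell(\theta)\|^2\lesssim|A|+1,\qquad\|\mathrm E\nabla\widehat\ell(\theta)\|\lesssim\|h\|+R_A, \tag{A.11}
$$

$$
h^{\mathrm T}\mathrm E\nabla\widehat\ell(\theta)\ge c\|h\|^2-CR_A^2. \tag{A.12}
$$

*Proof.* Define a comparison law $P_\theta$ as follows. Draw $(X,S_A)$ from the working model with parameter $\theta$. Draw each $S_j$, $j\notin A$, from its true conditional law given $V$, using independent errors. Then draw $M$ from the true mechanism.

Under $P_\theta$, the pattern $O$ is missing at random for $Z_\theta$. To see this, average $\pi_m(Y,S_m)$ over $\epsilon_{A^c}$. The result depends only on $Y$, the factors of the types present in $m$, and the observed part of $S_A$. These variables are in one-to-one correspondence with $Z_{\theta,O}$. Pairwise positivity follows from (C3). Hence Section A.1 applies to $Z_\theta$ under $P_\theta$.

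Let $u$ be a direction in the parameter space, with components denoted by dots. Under $P_{\theta+u}$, the vector $Z_\theta$ has mean $\nu_u+O(\|u\|^2)$ and covariance matrix $\Gamma_\theta+\Delta_u+O(\|u\|^2)$, for $\|u\|\le1$. Direct calculation gives

$$
\nu_u=(\dot\mu_X,\ \dot\mu_A+\dot\Psi_A\mu_V),
$$

$$
(\Delta_u)_{XX}=\dot\Omega_X,\qquad(\Delta_u)_{\epsilon X}=\dot\gamma_Ae_1^{\mathrm T}+\dot\Psi_A\Omega_{VX},\qquad(\Delta_u)_{\epsilon\epsilon}=\operatorname{diag}(\dot{\sigma^2_A}),
$$

where $\mu_V$ and $\Omega_{VX}$ are the rows of $\mu_X$ and $\Omega_X$ that correspond to $V$. The $V$ columns of $(\Delta_u)_{\epsilon X}$ determine $\dot\Psi_A$ through a boundedly invertible map, after which the other components can be read off. Thus $\|\nu_u\|+\|\Delta_u\|\asymp\|u\|$.

Write $g_u$ and $\bar g_u$ for the corresponding scores. Then $u^{\mathrm T}\nabla\ell(\theta)=\bar g_u$, and Lemma 2 gives

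$$
\mathrm E_\theta\bar g_u^2\ge c\|u\|^2. \tag{A.13}
$$

We next use a dimension-free Gaussian expansion. If $t=\|\nu\|+\|\Delta\|$ is small, the density ratio $\Lambda$ of $N(\nu,\Gamma+\Delta)$ to $N(0,\Gamma)$ satisfies

$$
\|\Lambda-1-g_{\nu,\Delta}\|_{L^2}\lesssim t^2 .
$$

Indeed, after whitening and diagonalization, $\log\Lambda$ and $\log\Lambda-g_{\nu,\Delta}$ are sums of independent quadratic terms. The two sums have sub-exponential norms $O(t)$ and $O(t^2)$, respectively, and $|e^x-1-x|\le x^2e^{|x|}$.

Apply this expansion to $(Z_\theta,\epsilon_{A^c})$. The true law $P$ differs from $P_{\theta^*}$ only through the covariances $\gamma_{A^c}$ between $\epsilon_{A^c}$ and $Y$. The mechanisms are identical, so

$$
\Big\|\frac{\mathrm dP}{\mathrm dP_\theta}-1-g_h\Big\|_{L^2(P_\theta)}\lesssim\|h\|^2+\|\beta_{A^c}\|. \tag{A.14}
$$

Because $\mathrm E_\theta\bar g_u=0$ and $\mathrm E_\theta(\bar g_ug_h)=\mathrm E_\theta(\bar g_u\bar g_h)$, it follows that

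$$
\mathrm E\bar g_u=\mathrm E_\theta(\bar g_u\bar g_h)+O\{\|u\|(\|h\|^2+\|\beta_{A^c}\|)\}. \tag{A.15}
$$

By (A.2), (A.14), and the Cauchy–Schwarz inequality, $\bar g_u$ and $\Delta_uw$ have $L^4(P)$ norms $O(\|u\|)$.

Finally, replacing $V$ by $\widehat V$ changes $Z_{\theta,O}$ by a vector $z$. Lemma 3 gives $\|z\|_{L^4(P)}\lesssim(|A|+1)^{1/2}\tau$. For $\|u\|=1$, formula (A.1) yields

$$
|u^{\mathrm T}\{\nabla\widehat\ell(\theta)-\nabla\ell(\theta)\}|\lesssim\|z\|(1+\|\Delta_uw\|+\|z\|). \tag{A.16}
$$

The right side has $L^2(P)$ norm $O(R_A)$.

Each of the $O(|A|+1)$ coordinates of $\nabla\widehat\ell(\theta)$ therefore has a bounded second moment. Together with (A.15), this proves (A.11). Taking $u=h$ in (A.13) and (A.15), and using (A.16), gives

$$
h^{\mathrm T}\mathrm E\nabla\widehat\ell(\theta)\ge c\|h\|^2-C\|h\|^3-CR_A\|h\| .
$$

This implies (A.12) when $c_0$ is small. □

*Proof of Theorem 1.* Part 1 is contained in Lemma 4. For part 2, take $\omega=c_0/2$, and condition on Step 3 and on the event of Lemma 4. If $A$ is empty, then $\widehat\beta=0$ and (A.7) gives the result. Otherwise, $R_A\le C_{T,L}R_n\to0$.

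Let $\theta^\circ$ consist of the values from Step 3 and the true intercepts $\mu_A^*$. Then $\|\theta^\circ-\theta^*\|\le CT^{-1/2}$. By (A.11), on the fourth fold,

$$
\|\mathbb P_n\nabla\widehat\ell(\theta^\circ)\|\le CT^{-1/2}+o_p(1).
$$

The function $\mathbb P_n\widehat\ell$ is quadratic in $\mu_A$. Its negative Hessian is at least $c\operatorname{diag}(\mathbb P_nM_j)_{j\in A}$, which is at least $(c\delta/2)I$ with high probability. Hence $\|\theta_1-\theta^*\|\le CT^{-1/2}+o_p(1)$, where $C$ does not depend on $T$ or $L$. Choose $T$ so that $CT^{-1/2}<\omega/2$. With high probability, the ball in Step 5 contains $\theta^*$, and Lemma 5 applies throughout that ball.

Condition also on Step 4, and put $E_i=\mathrm E\|\theta_i-\theta^*\|^2\le4\omega^2$. Projection does not increase the distance to $\theta^*$, so (A.11) and (A.12) give

$$
E_{i+1}\le\Big(1-\frac{2cL}{i}\Big)E_i+\frac{CL}{i}R_A^2+\frac{CL^2}{i^2}(|A|+1).
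$$

Take $L$ large enough that $cL\ge1$. Induction, starting at $i=\lceil2cL\rceil$, yields

$$
E_i\le C_L\{R_A^2+(|A|+1)/i\}.
$$

At the final iterate, $i\asymp n$ and $n^{-1}\lesssim\tau^2$, so $E_i\le C_{T,L}R_n^2$. The map $(\gamma_j,\sigma_j^2)\mapsto\gamma_j/\sigma_j^2$ is Lipschitz on the ball. Together with the bound on $\|\beta_{A^c}\|$ in (A.7), this proves part 2. The last assertion follows from $R_n^2\le s\tau^2$. □

*Proof of Theorem 2.* The construction uses the idea of Molenberghs et al. (2008) that a nonignorable model has an ignorable counterpart with the same observed-data law.

*Two indistinguishable experiments.* Let $F\sim N(0,1)$ and $S_{-1}=Fu+\epsilon$, where $\epsilon\sim N(0,I_{p-1})$. Under one hypothesis, $u=0$. Under the other, $u$ is drawn once, uniformly from $\{\pm(p-1)^{-1/2}\}^{p-1}$. Given $F_1,\ldots,F_n$, the likelihood ratio has null second moment

$$
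\mathrm E_{u,u'}\exp\Big(u^{\mathrm T}u'\sum_iF_i^2\Big)\le\exp\Big\{\frac{(\sum_iF_i^2)^2}{2(p-1)}\Big\}=1+o_p(1).
$$

The two laws of $(F_i,S_{i,-1})_{i\le n}$ are therefore at total variation distance $o(1)$.

*The regression model.* Let $b=c/\log n$, and let $Y,N_1,N_2$ be independent standard normal variables. Define two laws by

$$
\begin{aligned}
P&:\quad F=bY+(1-b^2)^{1/2}N_2,\\
Q&:\quad F=2bN_1+(1-b^2)^{1/2}N_2,\qquad S_1=Y/2+N_1,
\end{aligned}
$$

with $S_{-1}=Fu+\epsilon$ under both. For each $u$, let $(Y,S_{-1})$ have its law under $P$, and let $S_1$ have its conditional law given $(Y,S_{-1})$ under $Q$.

If $\|u\|=1$, put $H=u^{\mathrm T}S_{-1}$ and $v=2-b^2$. The part of $S_{-1}$ orthogonal to $u$ is independent noise. Up to a constant, minus twice the log-density of $(Y,S_1,H)$ at $(y,x,h)$ is

$$
y^2+\frac{(h-by)^2}{v}+(x-y/2)^2+\frac{(h-2bx+by)^2}{v}-\frac{h^2}{v+4b^2}.
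$$

The terms in $yh$ cancel. With $z=b^2/v$, it follows that

$$
\beta_{-1}=0,\qquad\beta_1=\frac{2+8z}{5+8z},\qquad\sigma^2=\frac4{5+8z}.
$$

For $u=0$, the same formulas hold with $z=0$. The two values of $\beta_1$ differ by at least $cb^2$.

Moreover, $\operatorname{Cov}(S_{-1})=I+uu^{\mathrm T}$, $\operatorname{Cov}(S_{-1},S_1)=O(b)\,u$, and $\operatorname{Var}(S_1)=5/4+o(1)$. Thus $S$ follows a one-factor model, and (C1) holds.

*The mechanism.* Let $\Lambda$ be the density ratio of $(Y,F)$ under $Q$ to that under $P$. Then $|\log\Lambda|\le Cb(1+Y^2+F^2)$. If the constant in $b$ is small, $\Lambda\in[1/2,3/2]$ outside an event of probability $O(n^{-2})$ under both laws. Writing $[\,\cdot\,]$ for the projection onto $[1/4,3/4]$, we obtain

$$
\mathrm E_P\big|\Lambda/2-[\Lambda/2]\big|=O(n^{-2}).
$$

The density ratio for $(Y,S_{-1})$ is $\bar\Lambda=\mathrm E_P(\Lambda\mid Y,S_{-1})$. It satisfies the same bound by Jensen's inequality. Let $S_1$ be observed with probability $[\bar\Lambda/2]$, and let all other features be always observed. Conditions (C2) and (C3) hold.

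*The reduction.* Given $(F,S_{-1})$, generate $Y$ from $P(\cdot\mid F)$. Set $M_1=1$ with probability $[\Lambda/2]$, and in that case generate $S_1$ from $Q(\cdot\mid Y,F)$. This randomization does not involve $u$.

Without the projections, both its output and the observed data of the regression model would have the same signed law, namely $Q/2$ on $\{M_1=1\}$ and $P-Q/2$ on $\{M_1=0\}$. With the projections, the two laws are within $O(n^{-2})$ in total variation for one subject, and within $O(n^{-1})$ for the sample.

The two mixtures of observed-data laws are consequently at total variation distance $o(1)$, whereas their values of $\beta_1$ differ by at least $c(\log n)^{-2}$. Le Cam's two-point argument completes the proof. □

## References

Bhattacharyya, A., Daskalakis, C., Gouleakis, T., and Wang, Y. (2025). Learning high-dimensional Gaussians from censored data. arXiv:2504.19446.

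Chamberlain, G. (1986). Asymptotic efficiency in semi-parametric models with censoring. *J. Econometrics* **32**, 189–218.

Chandrasekher, K. A., El Alaoui, A., and Montanari, A. (2020). Imputation for high-dimensional linear regression. arXiv:2001.09180.

Chérief-Abdellatif, B.-E. and Näf, J. (2026). Asymptotics of nonparametric estimation under general non-monotone MAR missingness: a Bayesian approach. arXiv:2603.23449.

Daskalakis, C., Gouleakis, T., Tzamos, C., and Zampetakis, M. (2018). Efficient statistics, in high dimensions, from truncated samples. In *Proc. 59th IEEE Symposium on Foundations of Computer Science*, 639–649.

Fan, J., Ke, Y., and Wang, K. (2020). Factor-adjusted regularized model selection. *J. Econometrics* **216**, 71–85.

Heckman, J. J. (1990). Varieties of selection bias. *Amer. Econ. Rev.* **80**, 313–318.

Kneip, A. and Sarda, P. (2011). Factor models and variable selection in high-dimensional regression analysis. *Ann. Statist.* **39**, 2410–2447.

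Loh, P.-L. and Wainwright, M. J. (2012). High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. *Ann. Statist.* **40**, 1637–1664.

Ma, T., Verchand, K. A., Berrett, T. B., Wang, T., and Samworth, R. J. (2024). Estimation beyond missing (completely) at random. arXiv:2410.10704.

Madansky, A. (1964). Instrumental variables in factor analysis. *Psychometrika* **29**, 105–113.

Molenberghs, G., Beunckens, C., Sotto, C., and Kenward, M. G. (2008). Every missingness not at random model has a missingness at random counterpart with equal fit. *J. R. Stat. Soc. Ser. B* **70**, 371–388.

Raskutti, G., Wainwright, M. J., and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Trans. Inform. Theory* **57**, 6976–6994.

Risebrow, B. M. and Berrett, T. B. (2026). Semi-supervised linear regression with missing covariates. arXiv:2602.13729.

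Rubin, D. B. (1976). Inference and missing data. *Biometrika* **63**, 581–592.

Wainwright, M. J. (2009). Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. *IEEE Trans. Inform. Theory* **55**, 5728–5741.

Wang, Y., Wang, J., Balakrishnan, S., and Singh, A. (2019). Rate optimal estimation and confidence intervals for high-dimensional regression with missing covariates. *J. Multivariate Anal.* **174**, 104526.

Wong, K. Y., Zeng, D., and Lin, D. Y. (2023). Penalized regression for multiple types of many features with missing data. *Statist. Sinica*, doi:10.5705/ss.202020.0401.

Xue, F. and Qu, A. (2021). Integrating multisource block-wise missing data in model selection. *J. Amer. Statist. Assoc.* **116**, 1914–1927.

Zhang, Y., Tang, N., and Qu, A. (2020). Imputed factor regression for high-dimensional block-wise missing data. *Statist. Sinica* **30**, 631–651.

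Zou, Y., Hu, H., Kremling, G., and Näf, J. (2026). Asymptotics of nonparametric estimation under general non-monotone MAR missingness: a nonparametric maximum likelihood approach. arXiv:2608.10113.
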